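# The Departure Time and Speed Optimization Problem with Piecewise Linear Traffic: A Quasi-Polynomial Algorithm and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Departure Time and Speed Optimization Problem (DSOP), a vehicle on a fixed route chooses speeds and waiting times to minimize emissions and labor costs. We study the DSOP over a finite horizon when the speeds allowed by traffic are positive piecewise linear functions of time. For a feasible instance of size $N$ with $n$ customers, we compute in time $(N\log(1/\varepsilon))^{O(\log^3 n)}$ a schedule that costs at most $\varepsilon$ more than the optimum and is never late by more than $\varepsilon$. Under the Exponential Time Hypothesis, time polynomial in $N$ and $\log(1/\varepsilon)$ is impossible, even with one traffic profile and one deadline. Under that hypothesis, the problem is therefore neither polynomially solvable nor NP-hard. The algorithm applies to every chain of Lipschitz semialgebraic Monge costs.

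**Keywords:** Speed optimization, traffic congestion, Monge property, computational complexity.

## 1 Introduction

Scheduling a fixed route is the basic subproblem of pollution-routing (Bektaş and Laporte, 2011). Without congestion, it is solved exactly by the algorithms of Hvattum et al. (2013) and Kramer et al. (2015). Congestion makes it nonconvex, since waiting for traffic to clear can pay. Franceschetti et al. (2013) introduced this version, the DSOP, and gave a heuristic. Franceschetti et al. (2016) reduced it to a shortest path problem of polynomial size, assuming one initial period of congestion at constant speed.

Actual congestion recurs, differs between roads, and changes gradually. Piecewise linear speed profiles capture these features (Horn, 2000). We ask whether efficient optimization survives in that setting, and obtain a two-sided answer.

- **Quasi-polynomial time suffices** (Theorem 2). This holds for feasible instances with a finite horizon, with tolerance $\varepsilon$ on cost and lateness. The time depends on $\varepsilon$ only through $\log(1/\varepsilon)$.
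- **Polynomial time does not suffice**, under the Exponential Time Hypothesis (Theorem 3). This bound concerns high accuracy: the hard instances use exponentially small $\varepsilon$.

The algorithm follows from a general theorem on minimizing $\sum_i c_i(x_{i-1},x_i)$ with Lipschitz semialgebraic Monge costs (Theorem 1). These costs may be nonconvex, nonsmooth and of any degree. The closest results we know concern restricted costs. Hashimoto et al. (2006) treat piecewise linear time penalties with convex travel time costs, and Vidal et al. (2015) survey such timing problems. Kolmogorov et al. (2016) treat piecewise linear terms with total variation coupling. Del Pia and Khajavirad (2026) solve box-constrained quadratic programs on forests. They also show that quartic objectives, without the Monge property, are strongly NP-hard on a path.

Several ideas are borrowed. Ordered orbits and their comparison come from the theory of twist maps (Bangert, 1988; Angenent, 1990). Local reparametrization follows Yomdin (1987) and Binyamini and Novikov (2019). Our recursions resemble those behind the $n^{\Theta(\log n)}$ bounds for parametric and time-dependent shortest paths (Gusfield, 1980; Carstensen, 1983; Foschini et al., 2014), where the complexity comes from the choice of path. The encoding of formulas by residues follows Plaisted (1984).

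The model is given in §2 and the structural results in §3. The algorithm appears in §4, the lower bound in §5, and conclusions in §6. Proofs are collected in the appendices.

## 2 Model

We keep the notation of Franceschetti et al. (2016). The route is $(0,1,\dots,n+1)$, with the depot at both ends. Arc $i$ joins locations $i$ and $i+1$ and has length $d_i>0$. Location $i\le n$ has service time $h_i$, and customer $i$ has time window $[l_i,u_i]$. The vehicle must return by a finite time $u_{n+1}=T$.

### 2.1 Traffic and schedules

Each arc has piecewise linear speed limits $0<v_i^-(t)\le v_i^+(t)$. Each piece is given by its endpoints and its positive values there. Jumps are allowed, and the limits are eventually constant. The driver selects a *cruise speed* $w_i\ge0$ and travels at the point of $[v_i^-(t),v_i^+(t)]$ closest to $w_i$.

In a *congestion period* the two limits coincide. In a *free-flow period* they are constants $v^{min}$ and $v^{max}$. The earlier model has one period of each kind.

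A schedule consists of the cruise speeds, a delay $z_0\ge0$ before service at the depot, and a waiting time $z_i\ge0$ after service at each customer. With arrival times $\mu_i$, the departure times are
$$\rho_0=z_0+h_0,\qquad \rho_i=\max\{\mu_i,l_i\}+h_i+z_i .$$
The schedule is feasible if $\mu_i\le u_i$ for all $i\ge 1$.

### 2.2 Objective function

Driving at speed $v$ costs $Av+B+Cv^3$ per unit of time, where $A,B\ge0$ and $C>0$. With wage $D\ge0$, labor costs $D\mu_{n+1}$ under the *early policy* and $D(\mu_{n+1}-z_0)$ under the *late policy*. All results hold under both policies.

### 2.3 Accuracy

The data are rational, with total bit size $N$. Optimal times can be irrational. We therefore seek an *$\varepsilon$-solution*: a rational schedule with $\mu_i\le u_i+\varepsilon$ for all $i$, whose cost is at most the optimal feasible cost plus $\varepsilon$. In running times, all logarithms are taken to be at least 1.

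## 3 Structural Results

### 3.1 Monge chains

A function $c$ is *Monge* if
$$c(x,y)+c(x',y')\le c(x,y')+c(x',y)\qquad (x\le x',\ y\le y').$$
A semialgebraic function has *complexity* at most $K$ if its graph is a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$.

A *Monge chain* is the problem of minimizing $\sum_{i=1}^m c_i(x_{i-1},x_i)$ over $[0,1]^{m+1}$, where each *link* $c_i$ is Monge, semialgebraic and 1-Lipschitz in each variable. As input, links are given by quantifier-free formulas with dense rational polynomials.

**Proposition 1.** *Computing an $\varepsilon$-solution of a feasible DSOP instance reduces, in time polynomial in $N$ and $\log(1/\varepsilon)$, to minimizing a Monge chain with $2n+1$ links to polynomially many digits.*

The Monge property reflects the fact that two trips which cross on an arc can exchange their remaining parts. Next we smooth the links.

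**Lemma 1.** *For $\Lambda\ge 100m$, the links can be replaced by semialgebraic functions $g_i$ on $\mathbb R^2$, of polynomially larger complexity, such that:*

*(i) $\nabla g_i$ is $\Lambda$-Lipschitz and $g_i(x,y)+xy/\Lambda$ is Monge;*

*(ii) for fixed $x_k\in[0,1]$, the minimum of the first $k$ links changes by $O(m/\Lambda)$, and all minimizers lie in $[-1,2]^{k+1}$.*

### 3.2 Ordered orbits

Let $K\ge m$ bound the complexity of the $g_i$. A *state* at node $i$ is a pair $(x_i,p_i)$, where $p_i$ is a marginal cost. By Lemma 1(i), the equations
$$p_{i-1}=-\partial_1g_i(x_{i-1},x_i),\qquad p_i=\partial_2g_i(x_{i-1},x_i)$$
define a bi-Lipschitz, area-preserving map $T_i:(x_{i-1},p_{i-1})\mapsto(x_i,p_i)$. An *orbit* is a sequence of states on consecutive nodes related by these maps.

An *ordered family* is a finite set of orbits on the same nodes, with positions in $[-1,2]$, that is totally ordered by coordinatewise comparison of positions. Its states have $|p_i|=O(\Lambda)$. A *run* is a set of consecutive members.

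For two ordered orbits, subtracting the equations at an interior node gives $\Delta x_{i-1}+\Delta x_{i+1}\le2\Lambda^2\Delta x_i$. Hence there is $\Gamma=\Lambda^{O(m)}$ with
$$|\Delta x_j|+|\Delta p_j|\le\Gamma\,\Delta x_i\qquad\text{for all nodes $j$ and interior nodes $i$.}\tag{1}$$
We take $\Gamma\ge\Lambda$ large enough that all compositions of consecutive $T_i$, and their inverses, are $\Gamma$-Lipschitz. Below, $L\ge K+\log\Gamma$, and $L$ exceeds an absolute constant.

Write $\{f,g\}=f_sg_t-f_tg_s$. An *$(M,L)$-chart* of a run, for interior nodes $a,\dots,b$, consists of holomorphic functions $x_i,p_i$ $(a\le i\le b)$ on the complex bidisc $|s|,|t|<1$ such that:

- their values at each real point form an orbit;
- each member of the run occurs at a real point with $|s|,|t|\le1/M$;
- they are bounded by $2^L$, and their common Jacobian $J=\{x_i,p_i\}$ has modulus at least $2^{-L}$.

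The chart is *based at $i$* if $x_i$ is an affine function of $s$ alone. It is *twisted* if $\{x_a,x_b\}/J$ has modulus at least $2^{-L}$ and is positive at real points. This ratio equals both $\partial x_b/\partial p_a$ and $-\partial x_a/\partial p_b$.

**Proposition 2.** *There is an absolute constant $\kappa$ with the following property. Let $L^\kappa\le M\le2^L$. Suppose a run has twisted $(M,L)$-charts for $[a,b]$ and $[b,c]$, based at $a$ and $b$. Then it splits into $(ML)^{O(1)}$ runs, each of which is a single orbit or has a twisted $(M/L^\kappa,\kappa L)$-chart for $[a,c]$ based at $a$.*

A chart lets us replace many links by Taylor polynomials of low degree. Proposition 2 doubles the number of links covered, so $\lceil\log_2 m\rceil$ rounds cover the chain.

**Proposition 3.** *Let the first states of an ordered family lie on the graph of a function of complexity $K^{O(1)}$. Then the family splits into $L^{O(\log^3m)}$ runs with the following property. On each run, the last state is within $2^{-L}$ of $S(x_i)$, for some node $i$ and some map $S$ of complexity $L^{O(1)}$.*

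The difficulty is that marginal costs are not monotone along the family. It can therefore cross a singular curve of a link many times. We bound these crossings using two families of half the length.

### 3.3 Value functions

Let $V_0=0$ and $V_k(y)=\min_x\{V_{k-1}(x)+c_k(x,y)\}$ be the value functions of the original chain.

**Proposition 4.** *If the links have complexity at most $K$ and $L\ge m$, each $V_k$ is within $2^{-L}$ of a piecewise polynomial of degree $O(L)$ with $(KL)^{O(\log^3m)}$ pieces.*

## 4 Dynamic Programming Formulation

The algorithm never constructs orbits or charts. It only relies on the existence of the approximation in Proposition 4. Let $d=O(L)$ be the degree there, and put $e_k=(5d)^k2^{-L}$. Starting from $\widetilde V_0=0$, do the following for $k=1,\dots,m$.

1. Define $U(y)=\min_x\{\widetilde V_{k-1}(x)+c_k(x,y)\}$, treating the pieces of $\widetilde V_{k-1}$ as closed intervals.
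2. Starting with $[0,1]$, interpolate $U$ at $d+1$ rounded Chebyshev points, using values accurate to $e_{k-1}$.
3. If the interpolant is within $e_k$ of $U$ on the whole interval, accept it as a piece of $\widetilde V_k$. Otherwise bisect the interval and repeat on both halves.

A solution is recovered by backtracking.

**Theorem 1.** *A Monge chain with $m$ links and input size $N$ can be minimized to additive error $\varepsilon$ in deterministic time $(N\log(1/\varepsilon))^{O(\log^3m)}$.*

Combining this with Proposition 1 gives the result for the DSOP.

**Theorem 2.** *For a feasible instance of the model in §2, an $\varepsilon$-solution can be computed in deterministic time $(N\log(1/\varepsilon))^{O(\log^3n)}$.*

## 5 Lower Bound

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\nu$ clauses cannot be solved in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). We pass through the auxiliary problem
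$$\min\ \sum_{i=1}^m\big[\varphi_i(x_i)+k_i(x_i-x_{i-1})^2\big],\qquad 0=x_0\le x_1\le\dots\le x_m=1,\tag{2}$$
where $k_i>0$ and the $\varphi_i$ are continuous and piecewise quadratic.

**Proposition 5.** *From a 3-SAT formula with $\nu$ clauses, one can build in time $2^{O(\sqrt\nu)}$ an instance of (2) whose value is at most $1/8$ if the formula is satisfiable, and at least $7/8$ otherwise.*

In the DSOP, free-flow periods produce the quadratic couplings, and the speed limit produces the order constraints. Small variations of the congestion speed produce the $\varphi_i$.

**Theorem 3.** *Fix rational cost parameters and limits $0<v^{min}<v^{max}$ with $B+D<2C(v^{max})^3$. Under ETH, no algorithm computes $\varepsilon$-solutions in time $\bar N^{o(\log\bar N)}$, where $\bar N=N+\log(1/\varepsilon)$. This holds even if all arcs share one profile made of congestion and free-flow periods, and the return deadline is the only time constraint.*

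The condition on the parameters says that the cheapest free-flow speed, $((B+D)/2C)^{1/3}$, is below the speed limit.

If computing $\varepsilon$-solutions were NP-hard, Theorem 2 would solve 3-SAT in quasi-polynomial time. Under ETH, the problem is thus neither polynomial in $\bar N$ nor NP-hard.

## 6 Conclusions

With piecewise linear traffic, the DSOP can be solved globally to high accuracy in quasi-polynomial time. Under ETH, no polynomial method achieves this, whether based on shortest paths or not. The exponent remains undetermined between $\log\bar N$ and $\log^3\bar N$. The algorithm has not been implemented, and we do not address exact feasibility testing. The lower bound does not rule out time discretization at moderate accuracy.

## A Single-Link Analysis

We use the following standard facts (Basu et al., 2006).

- A first-order formula with boundedly many variables, built from boundedly many sets of complexity $K$, defines a set of complexity $K^{O(1)}$.
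- A univariate function of complexity $K$ is continuous and monotone on each of $K^{O(1)}$ intervals that partition its domain.
- Sentences with rational data and boundedly many variables are decidable in polynomial time.

We also use Lemma 3 of Binyamini and Novikov (2019): if $f$ is holomorphic, zero-free and $q$-valent on $|z|<2$, then $\log f([-1,1])$ has length at most $8\pi q^2$. Fix a small absolute constant $\tau$, and write $a\pm b$ for a quantity within $b$ of $a$. Rotation and Cauchy's estimate give:

**(Z)** A zero-free holomorphic algebraic function of degree $K^{O(1)}$ on a disc is constant, up to a factor $1\pm\tau$, on a concentric disc $K^{O(1)}$ times smaller.

**Lemma 2.** *Fix a link, $\delta<1/\Lambda$ and $M\ge2$. Then $[-1,2]$ splits into $(KM\log(1/\delta))^{O(1)}$ intervals. Each has length at most $\delta$, or carries $(KM\log(1/\delta))^{O(1)}$ pairs $(P,\lambda)$, called strips, such that:*

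*(i) $P$ is a function of complexity $K^{O(1)}$ with Lipschitz constant $(K/\delta)^{O(1)}$, and $\lambda\ge\delta/(K^{O(1)}M)$;*

*(ii) every state over the interval with $|p|=O(\Lambda)$ satisfies $|p-P(x)|\le\lambda$ for some strip;*

*(iii) each strip is singular, with $\lambda=\delta$, or regular. In a regular strip, the states with $|p-P(x)|\le2\lambda$ share a twisted $(M,O(\log(K/\delta)))$-chart for the link, based at its left node.*

*Proof.* Write the link map as $(Y,R)(x,p)$. Add a constant $\Lambda^{O(1)}$ to both components to make them positive on the relevant bounded region. Each of $Y$, $R$, $Y_p$ is a root of a squarefree polynomial of degree $K^{O(1)}$, with coefficients in $\mathbb R[x,p]$ and nonzero constant term. Let $F(x,p)$ be $p$ times the product of all their leading coefficients, constant terms and discriminants. The three functions continue holomorphically, without zeros, along every path avoiding $F=0$.

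Outside a set $\Sigma\subset\mathbb C$ of $K^{O(1)}$ values of $x$, the roots $p=\xi_j(x)$ of $F$ are locally holomorphic and distinct. One of them is $0$. Remove intervals of length $\delta$ centered at the real parts of $\Sigma$. Subdivide the rest geometrically, so that the distance from each interval to $\Sigma$ is a sufficiently large $K^{O(1)}M$ times its length. By (Z), each difference $\xi_i-\xi_j$ is constant up to $1\pm\tau$ on a disc that is still $K^{O(1)}M$ times larger than the interval.

Given a state $(x^*,p^*)$, let $\xi_j(x^*)$ be the root nearest to $p^*$. Let $P_j$ be the average of $\xi_j$ and its conjugate root, and put $c=p^*-P_j(x^*)$. Since $0$ is a root, $P_j=O(\Lambda)$ on the disc, which gives the Lipschitz bound. If $|c|\le\delta$, use the singular strip $(P_j,\delta)$.

Otherwise, for each $i$, the function $P_j-\xi_i$ varies on the disc by $O(\tau)|p^*-\xi_i(x^*)|$. Also $|c|\le|p^*-\xi_i(x^*)|$. Hence the complex tube $|p-P_j(x)-c|<|c|/2$ avoids $F=0$. The three functions extend to this tube, and by continuity the extensions agree with them at its real points.

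Apply (Z) along the central curve and then along vertical lines. After shrinking the tube by $K^{O(1)}$ in both directions, all three functions are nearly constant. At real points $Y_p\ge1/\Lambda$, so the rescaled tube is the required chart. Finally, round $c$ to a geometric grid of ratio $1+1/(K^{O(1)}M)$ and take $\lambda=|c|/(K^{O(1)}M)$. This leaves the stated number of strips. □

## B Proofs

We use two results of Topkis (1978). Partial minimization over a box preserves submodularity. The least minimizer of a submodular function is nondecreasing in any coordinate that is held fixed.

We also need an *exchange rule*. Suppose that, for $\lambda<\lambda'$, the difference $G(\lambda',x)-G(\lambda,x)$ is nondecreasing in $x$ and $H(\lambda',y)-H(\lambda,y)$ is nonincreasing in $y$. Then $\max_\lambda\{G(\lambda,x)+H(\lambda,y)\}$ is Monge. Indeed, take maximizers at $(x,y)$ and $(x',y')$. Use the smaller at $(x,y')$ and the larger at $(x',y)$. The sum does not decrease.

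### B.1 Proposition 1

Let $v_*$ and $v^*$ be the extreme speeds in the data, and let $M\ge3C(v^*)^2$. Use the variables $\rho_0,\mu_1,\rho_1,\dots,\mu_{n+1}\in[0,T]$. Arc $i$ receives the link $Ad_i+B(t-s)+f_i(s,t)$, where
$$f_i(s,t)=\max_{|\lambda|\le M}\Big\{\lambda d_i+\int_s^t\min_{v_i^-(r)\le v\le v_i^+(r)}(Cv^3-\lambda v)\,dr\Big\}.$$
This link is Lipschitz, and it is Monge by the exchange rule.

The inner minimum is attained with cruise speed $w=\sqrt{\lambda^+/3C}$. The integral is therefore piecewise polynomial in $(\lambda,w,s,t)$, with bounded degree and polynomially many pieces. Quantifier elimination gives a description of $f_i$ in polynomial time.

Customer $i$ receives the Monge link
$$M\big[(\mu_i-u_i)^++(\mu_i+h_i-\rho_i)^++(l_i+h_i-\rho_i)^+\big].$$
Add the linear labor cost and $M(h_0-\rho_0)^+$ to the end links. For any actual traversal, $f_i$ is at most $\int Cv^3$. So the chain minimum is at most the DSOP optimum.

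Conversely, if $t\le s$, taking $\lambda=M$ gives $f_i\ge Md_i$. If $t>s$, let $\hat d$ be the distance nearest to $d_i$ that can be covered during $[s,t]$, and let $w\in[0,v^*]$ cover it. Taking $\lambda=3Cw^2$ when $\hat d=d_i$, and $\lambda=M$ or $-M$ otherwise, gives
$$f_i(s,t)\ge\int_s^tCv^3+M|d_i-\hat d|.$$
At a near-optimal point, all distance and time constraints thus hold within $2^{O(N)}/M$.

Compute the cruise speeds by bisection, and use the positive parts of the planned waiting times. On each arc, the deviation from the planned times grows by a factor at most $v^*/v_*$, plus $2^{O(N)}/M$. Hence $\log M=O(nN+\log(1/\varepsilon))$ suffices. Rescaling time and cost gives a Monge chain. □

### B.2 Lemma 1

We use the double envelope of Lasry and Lions (1986). With $\lambda=\Lambda/5$, set
$$g^0(z)=\min_{z'\in[0,1]^2}\{c_i(z')+\lambda|z-z'|^2\},\qquad g^1(z)=\max_{z'\in\mathbb R^2}\{g^0(z')-2\lambda|z-z'|^2\}.$$
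The function $g^0$ is Monge by partial minimization. So is $g^1$, by the exchange rule applied to each variable in turn.

Since $g^0-\lambda|z|^2$ is concave, both $2\lambda|z|^2+g^1$ and $2\lambda|z|^2-g^1$ are convex. Thus $g_i=g^1+(x-y)^2/(2\Lambda)$ satisfies (i).

On the unit square, $g^1\le c_i$. If $\bar z$ is the projection of $z$ on the square, then
$$g^1(z)\ge g^0(z)\ge c_i(\bar z)+\lambda|z-\bar z|^2-1/(2\lambda).$$
Summing these bounds gives (ii). □

### B.3 Proposition 2

We perform boundedly many operations. Each cuts a run into $(ML)^{O(1)}$ runs, divides $M$ by $L^{O(1)}$, and multiplies $L$ by a constant. Runs with one member are set aside.

**Two tools.** If a holomorphic $f$ satisfies $2^{-O(L)}\le|f|\le2^{O(L)}$, then $\log f$ has real part $O(L)$. After shrinking the bidisc by a factor $O(L)$ and rescaling, $f=f(0)(1\pm\tau)$ and $|\nabla f|\le\tau|f(0)|$. We call this *flattening* $f$.

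Next, let $f(s)$ be holomorphic, real on the real axis and bounded by $2^{O(L)}$. Let $\theta\ge2^{-O(L)}$. Then $[-\frac14,\frac14]$ splits into $ML^{O(1)}$ intervals, each within $r/M$ of a real point $s_0$, where $2^{-O(L)}\le r\le\frac14$ and
$$f(s)=f(s_0)\pm\tau\max\{|f(s_0)|,\theta\}\qquad(|s-s_0|<r).\tag{3}$$
To see this, replace $f$ by a Taylor polynomial of degree $O(L)$, accurate to $\tau\theta/10$ on $|s|\le\frac12$. Cut where its absolute value equals $2^j\theta$, $j\ge0$. This gives $O(L^2)$ intervals. On one of length $\ell$, Markov's inequality gives (3) with $r=\Omega(\ell/L^2)$. Cauchy's estimate always gives it with some $r=2^{-O(L)}$. Take the larger radius and subdivide into lengths $r/M$.

In a based chart the members are ordered by $s$, so these intervals define runs.

**Step 1: changing the base.** Suppose a based chart has a position function $f=x_j$ with $|f_t|\ge2^{-O(L)}$. Flatten $f_t$ around its central value $\beta$. Then $f_s(s,t)=f_s(s,0)\pm\tau|\beta|$. Apply (3) to $f_s(\cdot,0)$ with $\theta=|\beta|$, and rescale $s$. We obtain
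$$\nabla f=(\alpha,\beta)\pm O(\tau)\max\{|\alpha|,|\beta|\}$$
for a real $\alpha$. If $|\alpha|\ge|\beta|$, use the coordinates $((f-f(0))/\alpha,\,t)$. Otherwise use $((f-f(0))/\beta,\,s)$.

In either case the derivative of the coordinate map is within $O(\tau)$ of a fixed matrix with bounded norm and bounded inverse. The map is therefore invertible onto a bidisc of constant radius. This gives a chart based at $j$. Twistedness does not depend on coordinates.

Apply this to the left chart, so that both charts are based at $b$.

**Step 2: gluing.** In each chart, $\partial_tp_b$ is a constant multiple of $J$, so we can flatten it. The chart then contains a tube
$$x_b\in\text{a disc},\qquad |p_b-P_j(x_b)|<\lambda_j\qquad(j=1,2),$$
with radius and height at least $2^{-O(L)}$. The members lie in its central $O(1/M)$ part.

Number the tubes so that $\lambda_1\le\lambda_2$. On half of the smaller disc, apply (3) to $P_1-P_2$ with $\theta=\lambda_2$. At a member, $|P_1-P_2|=O(\lambda_2/M)$. So $|P_1-P_2|\le\lambda_2/2$ on every resulting disc that serves a member. Over that disc, the first tube with its height halved lies in the second.

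We now have a chart for $[a,c]$ based at $b$, with $x_b$ increasing in $s$ and $p_b$ increasing in $t$. It remains to make it twisted.

**Step 3: the nondegenerate case.** Let $X$ and $Z$ be positive multiples of $x_a$ and $x_c$. The original charts were twisted. Thus flattening, scaling and two uses of (3) give
$$X_t=-1\pm\tau,\quad Z_t=1\pm\tau,\quad X_s=\alpha\pm O(\tau)w,\quad Z_s=\alpha'\pm O(\tau)w,$$
where $w=1+|\alpha|+|\alpha'|$. Hence $\{X,Z\}=\alpha+\alpha'\pm O(\tau)w$. If $\alpha+\alpha'\ge w/10$, the chart is twisted, and Step 1 moves its base to $a$.

**Step 4: the degenerate case.** Assume $\alpha+\alpha'<w/10$. Between any two members, $s$, $X$ and $Z$ all increase. The mean value theorem gives
$$-\alpha'-O(\tau)w\le\Delta t/\Delta s\le\alpha+O(\tau)w.$$
So $|\alpha+\alpha'|\le w/10$, and if $w\ge10$ then $|\Delta t/\Delta s|\ge w/4$. In all cases the members span an $s$-interval of length $O(1/(wM))$.

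Shrink the $s$-disc by a factor $2w$ about a member. Now $|X_s|,|Z_s|\le1$, so $X-X(0)$ can replace $t$ as the second coordinate. Rescale $s$, $t$ and $Z$ by a common constant. On the bidisc of radius 4 we then have $Z_t=-1\pm O(\tau)$ and $Z_s=O(1)$. The members increase in $s$, $t$ and $Z$. We need sub-bidiscs on which $\operatorname{Re}Z_s\ge2^{-O(L)}$.

By (1), $\Delta Z\ge\theta\Delta s$ between members, for some $\theta=2^{-O(L)}$. Let $\Pi$ be a Taylor polynomial of $Z_s$, of degree $q=O(L)$, accurate to $\theta/100$ on radius 2. Integrating $dZ$ along any increasing path between two members gives
$$\int\Pi\,ds\ge\tfrac12\Delta t+\tfrac12\theta\Delta s.\tag{4}$$

Join each member to the next by a solution of $dt/ds=\sigma|\Pi|$, with a constant $\sigma\in[0,2]$. Such a constant exists by continuity. With $\sigma=0$ the path ends below the next member. With $\sigma=2$ it cannot end below it, since adding a vertical segment would contradict (4).

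Along the joined path, the functions $f_k=\partial_s^k\Pi/k!$ satisfy almost everywhere
$$f_k'=(k+1)f_{k+1}+a_k(s)f_0\quad(0\le k\le q),\qquad f_{q+1}=0,$$
where $a_k=O(1)$ by Cauchy's estimate. Write this as $f'=\mathbf Hf$.

We bound the oscillation of $f_0$ by a factorization in the manner of Pólya (1922). The $s$-interval has length $O(1/M)$. For large $\kappa$, the fundamental matrix is therefore close to the identity. It factors as $\mathbf L\mathbf U$, with $\mathbf L$ unit lower triangular and $\mathbf U$ upper triangular, both close to the identity. The vector $g=\mathbf L^{-1}f$ solves the system with matrix
$$\mathbf U'\mathbf U^{-1}=\mathbf L^{-1}\mathbf H\mathbf L-\mathbf L^{-1}\mathbf L'.$$
The left side is upper triangular. The right side vanishes above the first superdiagonal. Hence
$$g_k'=b_kg_k+(k+1)g_{k+1},\qquad g_0=f_0,\quad g_{q+1}=0,\quad |b_k|\le L^{O(1)}.$$
The function $e^{-\int b_k}g_k$ is monotone between sign changes of $g_{k+1}$. By downward induction, $f_0$ is a factor in $[0.9,1.1]$ times a function with at most $q+1$ monotone pieces.

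The path thus splits into $O(L^2)$ parts of two kinds. On the first kind, $\Pi<\theta/2$, and by (4) there is at most one member. On the second, $\pi_0\le\Pi\le2\pi_0$ for some $\pi_0\ge\theta/5$.

Consider a part of the second kind, with $s$-length $\ell$. There $dt/ds\le4\pi_0$. Since $\Pi_t=O(1)$, we have $\pi_0/2\le\Pi(\cdot,t_0)\le3\pi_0$ on the whole $s$-interval, for every path point $(s_0,t_0)$ in this part. Markov's inequality and $\nabla\Pi=O(1)$ now give $\operatorname{Re}Z_s\ge\pi_0/2$ on
$$|s-s_0|<r=\Omega(\max\{\ell/L^2,\pi_0\}),\qquad |t-t_0|<\Omega(\pi_0).$$
Cut the part into $O(ML^2)$ pieces of $s$-length at most $r/M$. Each lies in the central $O(1/M)$ part of such a bidisc, which is a twisted chart. Exchanging $s$ and $t$ bases it at $a$. □

### B.4 Proposition 3

**From curves to graphs.** Suppose that, on a run, the last states are within $\epsilon$ of $(Y,R)(x_i)$, a map of complexity $L^{O(1)}$. Let $H\ge1$. Cut into $L^{O(1)}$ runs over whose parameter intervals $HY+R$ and $HY-R$ are monotone. Then $H^2(\Delta Y)^2-(\Delta R)^2$ has a constant weak sign. So on each run, the last states satisfy one of the following.

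- **(F)** $p=Q(x)\pm O(H\epsilon)$, for an $H$-Lipschitz function $Q$ of complexity $L^{O(1)}$.
- **(S)** $H|\Delta x|\le|\Delta p|+O(H\epsilon)$ for every two members.

If the last node is interior to a longer ordered family, take $H=2\Gamma$. By (1), case (S) then implies (F) with $Q$ constant.

**The induction.** Reading the chain backward preserves our assumptions and changes the sign of $p$. We consider families in either direction that start on a graph of complexity at most $K_1=K^{O(1)}$. We fix $K_1$ large enough to cover the given graph and all vertical translates of the functions in Lemma 2.

Let $R_j$ bound the number of runs needed for at most $m/2^j$ links at accuracy $2^{-L_j}$. Here $L_j=\kappa_1^jL$ for a large constant $\kappa_1$. Since $j\le\log_2m$ and $m\le L$, we have $L_j=L^{O(1)}$. With at most two links, one run suffices, because the last state is a function of $x_0$ of complexity $K^{O(1)}$. It is enough to prove
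$$R_j\le L^{O(\log^2m)}R_{j+1}.\tag{5}$$
Number the nodes of the family $0,\dots,k$.

**Counting crossings.** Fix an interior node $e$, a margin $\eta=2^{-O(L_j)}$, and a $2^{O(L_j)}$-Lipschitz function $P$ of complexity at most $K_1$ on an interval. Call a member *low* if $p_e\le P(x_e)-\eta$, and *high* if $p_e\ge P(x_e)+\eta$. We claim that there are at most $L^{O(1)}R_{j+1}$ successive low-high pairs.

For $e=1$, the quantity $p_e-P(x_e)$ is a function of $x_0$ of complexity $K^{O(1)}$, and the claim follows. For $e\ge2$, put $c=\lfloor e/2\rfloor$.

Take a low-high pair with position vectors $z\le z'$. For positions $w$ on nodes $c,\dots,e$, define
$$G_i=\partial_2g_i(w_{i-1},w_i)+\partial_1g_{i+1}(w_i,w_{i+1})\quad(c<i<e),$$
$$G_e=\partial_2g_e(w_{e-1},w_e)-P(w_e).$$
Each $G_i$ is nonincreasing in the coordinates other than $w_i$. On the box $[z,z']$, it is therefore nonpositive when $w_i=z_i$ and nonnegative when $w_i=z'_i$. The Poincaré–Miranda theorem gives a common zero $w$ with $w_c=z_c$. Applied on $[w,z']$, it gives another zero $w'$ with $w'_c=z'_c$.

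Over all pairs, these auxiliary orbits form an ordered family. Read backward, it starts on the graph of $-P$.

The states of $w$ and $z$ at node $e$ are at least $2^{-O(L_j)}$ apart. The same is then true at node $c$, where their positions coincide. Since $p_c$ increases with $x_{c+1}$, and similarly for $w'$, we obtain
$$p_c(w)\ge p_c(z)+2^{-O(L_j)},\qquad p_c(w')\le p_c(z')-2^{-O(L_j)}.\tag{6}$$

Apply the induction hypothesis to the original family on nodes $0,\dots,c$, obtaining functions $Q$ as in (F). Apply it also to the auxiliary family, obtaining curves $(Y,R)$ that approximate $(x_c,p_c)$. Both families have at most $k/2$ links. Overlaying the cuts divides the sequence of pairs into $L^{O(1)}R_{j+1}$ groups, with at most that many pairs straddling a cut.

Take $\kappa_1$ large enough that the approximation errors are smaller than the gaps in (6). Within a group, $R-Q(Y)$ is then positive at the parameter of each $w$ and negative at that of each $w'$. These parameters are ordered, and the function has complexity $L^{O(1)}$. So each group contains $L^{O(1)}$ pairs, proving the claim.

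**Assigning strips.** Apply Lemma 2 to every link between interior nodes, with $\delta=2^{-10L_j}$ and a sufficiently large $M=L^{O(\log m)}$. Note that $M\le2^L$.

For each link, first cut the family according to the $x$-intervals. Within an interval that carries strips, assign a strip to the first member. Extend the run while $|p-P(x)|\le2\lambda$, and then start again. Each restart crosses one of the curves $P+3\lambda/2$ and $P-3\lambda/2$ with margin $\lambda/2$. By the claim, the cuts for all links together give $(ML)^{O(1)}R_{j+1}$ runs.

**Completing a run.** If a run lies in an interval of length at most $\delta$, then (1) shows that a constant map $S$ suffices. Otherwise, let $a$ be the right node of its last singular link, or $a=1$ if there is none. The state at $a$ is within $O(\Gamma\delta)$ of $S_0(x_{a-1})$, for a map $S_0$ of complexity $K^{O(1)}$. If $a=k-1$, take $S=T_k\circ S_0$.

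If $a<k-1$, all links from $a$ to $k-1$ have twisted charts. Merge adjacent blocks in pairs by Proposition 2, for $O(\log m)$ rounds. Within a round, the cuts for different pairs are overlaid, so their numbers add. Each round thus multiplies the number of runs by $m(ML)^{O(1)}$. The total factor is $L^{O(\log^2m)}$. Each final run is a single orbit or has a $(2,L^{O(1)})$-chart for $[a,k-1]$.

Approximate the chart's states at $a$ and $k-1$ to within $\delta$ on $[-\frac12,\frac12]^2$ by polynomials of degree $L^{O(1)}$. Given $u$, select the lexicographically least point at which the first approximation is within $O(\Gamma\delta)$ of $S_0(u)$. Evaluate the second approximation there and apply $T_k$. This defines $S(u)$, of complexity $L^{O(1)}$.

Such a point exists for every member. Real chart points are true orbits, so the error is $O(\Gamma^3\delta)\le2^{-L_j}$. The complexity of $S$ does not depend on the maps produced by the recursive calls. This proves (5). □

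### B.5 Proposition 4

Apply Lemma 1 with $\Lambda=2^{O(L)}$, and let $V$ be the smoothed value function. Take a sufficiently small $\epsilon=2^{-O(L)}$. For $y$ on a grid of step $\epsilon$, the least minimizers form an ordered family with $p_0=0$. Apply Proposition 3, increasing its precision polynomially if needed. Then apply the alternative (F)/(S) with $H=\epsilon^{-1/2}$.

Runs of type (S) span length $O(\Lambda\sqrt\epsilon)$, and the gaps between runs have length $\epsilon$. On these, $V$ is constant to the required accuracy.

Consider a run of type (F). The function $V(y)-\Lambda y^2/2$ is concave, with supergradient $p_k-\Lambda y$ at each grid point. Hence $V'=Q\pm O(\Lambda\sqrt\epsilon)$ almost everywhere on the run's interval. We may truncate $Q$ so that $Q=O(\Lambda)$.

Add a constant to make $Q$ positive. As in Lemma 2, remove intervals of length $\epsilon$ around the real parts of its polynomially many breakpoints, singularities and zeros. By (Z), the rest splits into $(KL)^{O(1)}$ intervals, on each of which $Q$ extends with bound $O(\Lambda)$ to a disc twice as large. Taylor polynomials of degree $O(L)$ approximate it there. Subtracting the constant and integrating gives the result. □

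### B.6 Theorem 1

Each stage adds at most $e_k$ to the error. So $\widetilde V_k$ is within $\sum_{j\le k}e_j\le\frac54e_k$ of $V_k$.

Consider an interval inside one piece of Proposition 4. There $U$ is within $\frac94e_{k-1}$ of a polynomial of degree $d$. The same holds on any interval of length at most $2^{-L}$, since $V_k$ is 1-Lipschitz. The interpolation operator has norm $O(\log d)$, which we may assume is at most $d$. The interpolation error is then at most $(\frac94+\frac{13}4d)e_{k-1}\le e_k$, so these intervals are accepted.

If Proposition 4 gives $R$ pieces, only $O(RL)$ intervals are examined. Every evaluation and test involves boundedly many real variables, and takes time polynomial in $R$, $L$ and $N$.

Backtracking with approximate minimizers loses $O(me_m)$. This is at most $\varepsilon$ for some $L$ polynomial in $m$ and $\log(1/\varepsilon)$. □

### B.7 Proposition 5

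**Encoding.** Divide the clauses into $k=\lceil\sqrt\nu\rceil$ groups of at most $k$ clauses. We may assume that each group is satisfiable. Choose distinct primes $q_1,\dots,q_k$ between $8^k$ and $16^k$, and let $Q\le2^{4k^2}$ be their product. Map the residues modulo $q_a$ onto the satisfying assignments of group $a$. Define
$$W^*(x)=\sum_{a<b}\ \sum_r\big(1-\operatorname{dist}(x-r,q_aq_b\mathbb Z)\big)^+,$$
where $r$ ranges over the residues modulo $q_aq_b$ that give conflicting assignments.

This function counts conflicts at integers and is linear between them. By the Chinese remainder theorem, it vanishes at an integer in $[0,Q-1]$ if the formula is satisfiable. Otherwise it is at least 1 everywhere.

**Realizations.** Consider objectives $E$ as in (2), but with free endpoints $0\le x_0\le\dots\le x_m\le Q$ and a term $\varphi_0(x_0)$. Say that $E$ *realizes $W$ within $\epsilon$* if:

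- **(a)** $E\ge W(x_0)+(x_m-x_0)/\epsilon-\epsilon$ at every feasible point;
- **(b)** for each $x\in[0,Q-\epsilon]$, some feasible point has $x_0=x$, $x_m\le x+\epsilon$ and $E\le W(x)+\epsilon$.

Concatenation identifies the last variable of one objective with the first of the next, and it adds the realized functions. Indeed, let $G\ge2$ bound $1/\epsilon$, the number of summands and the sum of their Lipschitz constants. Adding the inequalities shows that accuracy $1/(2G^3)$ for each summand gives accuracy $\epsilon$ for the sum.

**The basic construction.** Let $\Psi'=S$ be bounded and 1-Lipschitz. Let $H(p)=\sum_jt_j((p-p_j)^+)^2$, with $t_j>0$. We realize $-H(S)$ using realizations of multiples of $\Psi$.

Put $u_j^*=2t_j(S(x)-p_j)^+$ and $u^*=\sum_j u_j^*$. Let $G\ge2$ bound $1/\epsilon$, $|S|$, $\sum t_j$ and $u^*$. Set $\eta=1/(16G^3)$ and $\epsilon'=\eta/(8G^2)$. Concatenate:

1. a realization of $\Psi/\eta$ within $\epsilon'$;
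2. for each $j$, a link with increment $\eta u_j\ge0$ and cost $p_ju_j+u_j^2/(4t_j)$;
3. a realization of $-\Psi/\eta$ within $\epsilon'$.

The linear terms in item 2 are absorbed in the $\varphi_i$.

Let $x$ be the first variable, $\zeta$ the total increment in item 1, and $u=\sum u_j$. Then
$$\big(\Psi(x)-\Psi(x+\zeta+\eta u)\big)/\eta=-S(x)u\pm(\eta u^2/2+G\zeta/\eta).$$
By completing squares and using the Cauchy–Schwarz inequality,
$$\sum_j\Big[\frac{u_j^2}{4t_j}-(S(x)-p_j)u_j\Big]\ge-H(S(x))+\frac{(u-u^*)^2}{4G},$$
with equality at $u_j=u_j^*$. That choice gives (b).

For (a), the term $\zeta/\epsilon'$ covers $G\zeta/\eta+\zeta/\epsilon$. Also
$$\eta u^2/2+\eta u/\epsilon-(u-u^*)^2/(4G)\le1/(4G),$$
as one checks separately for $u\le2G$ and $u\ge2G$. Together these give (a).

**Increasing the period.** Let $W$ be continuous and piecewise quadratic, with period $P$ and at most four pieces per period. Suppose it is even about a point $c$. Every summand of $W^*$ has this form. Put $P'=2^kP$ and
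$$S(x)=\operatorname{dist}(x-c,P'\mathbb Z)-P'/4,\qquad \Psi(x)=\int_c^xS.$$
Then $W=f(S)$, where $f$ is continuous and piecewise quadratic with $O(2^k)$ pieces.

The function $f$ is a quadratic plus a combination of terms $(p-p_j)^+$ and $((p-p_j)^+)^2$. A term of the first kind is within $\delta$ of
$$\big[((p-p_j)^+)^2-((p-p_j-\delta)^+)^2\big]/(2\delta).$$
Positive multiples of the second kind can be rewritten using $(a^+)^2=a^2-((-a)^+)^2$. So, to any desired accuracy,
$$W=-H_1(S)-H_2(-S)+f_0(S),$$
where $H_1,H_2$ have the form above and $f_0$ is quadratic.

Realizing $W$ thus takes $O(2^k)$ new links and five recursive realizations: four multiples of $\Psi$, and $f_0(S)$. Each of these five functions is continuous, has period $P'$ with two quadratic pieces, and is even about $c+P'/4$ or $c$.

After at most $4k$ levels the period is at least $Q$. The function then has $O(1)$ pieces on $[0,Q]$, and a single variable realizes it.

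The total number of links is $2^{O(k)}$. Write the data of each call over a common denominator, and choose $G$ and $1/\delta$ to be powers of two. If the data and the accuracy take $\beta$ bits, those of the next level take $O(\beta+k)$ bits. All numbers therefore have $2^{O(k)}$ bits.

Finally, realize $W^*$ within $1/8$. Add end variables fixed at $0$ and $Q$, and cancel their quadratic couplings through the adjacent $\varphi_i$. Rescaling to $[0,1]$ gives (2). □

### B.8 Theorem 3

Write $v=v^{max}$. By hypothesis, there is a rational $c\in(0,v)$ with
$$\lambda:=3Cv^2c-Cc^3-B>D.$$
Take the instance of Proposition 5. Extend each $\varphi_i$ continuously to $[-1,2]$ by linear pieces, so that its maximum is attained at $-1$. Put
$$a_i(x)=\frac{\varphi_i(-1)-\varphi_i(x)}{3C(v^2-c^2)}\ge0.$$
Let $G\ge2$ bound $m$, $k_i$, $1/k_i$, $|\varphi_i|$ and $|\varphi_i'|$. Below, $O_G$ hides factors $G^{O(1)}$. Let $\omega=G^{-\kappa_2}$ for a large constant $\kappa_2$, and let $\varepsilon=\omega^2$.

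**The instance.** Number the arcs $1,\dots,m$. The common traffic profile contains three consecutive periods for each arc $i$:

- a *departure zone* of duration 3, with congestion speed $c$;
- a free-flow period of duration $\tau_i=3Cvc^2/(\omega k_i)$;
- an *arrival zone* of duration 3, with congestion speed $c+\omega a_i'(x)$.

In each zone, a local clock $x$ runs from $-1$ to $2$. The speeds are positive and piecewise linear.

Arc $i$ has length $3c+v\tau_i$. Service takes time 0 at the depot and 3 at each customer. Time zero is local time 0 of the first zone. The deadline is local time 1 of the last zone.

**Cost of a schedule.** Let $x_i$ be the local arrival time on arc $i$, and put $x_0=0$. The vehicle starts arc $i$ at local time $x_{i-1}+z_{i-1}$.

Even at full speed, a departure at local time at least $x\in[-\frac12,\frac32]$ leads to an arrival at local time at least $x-O_G(\omega)$. In a schedule that is late by at most $\varepsilon$, all local times therefore lie in $[-\frac12,\frac32]$.

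Put $\delta_i=x_i-x_{i-1}-z_{i-1}$ and $\Delta_i=\delta_i+\omega a_i(x_i)/c$. The free-flow speed on arc $i$ must be $v-c\Delta_i/\tau_i$. The upper speed limit is thus equivalent to $\Delta_i\ge0$, and the lower limit is inactive. Up to a constant, the emissions cost on the arc is
$$(B+Cc^3)\delta_i+3Cc^2\omega a_i(x_i)+C\tau_i(v-c\Delta_i/\tau_i)^3+O_G(\omega^2).$$
Expanding the cube turns this into a constant plus
$$-\lambda\delta_i+\omega\big[\varphi_i(x_i)+k_i\Delta_i^2\big]+O_G(\omega^2).$$
Summing and adding labor, the total cost is
$$\mathcal C_0+(\lambda-D)(1-x_m)+\lambda\sum_iz_i-\chi Dz_0+\omega\sum_i\big[\varphi_i(x_i)+k_i\Delta_i^2\big]+O_G(\omega^2).$$
Here $\mathcal C_0$ is an explicit rational number, and $\chi$ is 1 under the late policy and 0 under the early policy.

**The gap.** Let $E^*$ be the value of (2). An optimal point of (2), with no waiting, gives a feasible schedule because $a_i\ge0$. Its cost is $\mathcal C_0+\omega E^*+O_G(\omega^2)$.

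Conversely, take any schedule that is late by at most $\varepsilon$, and set $\sigma=1+\varepsilon-x_m+\sum z_i\ge0$. Take running maxima of the $x_i$, truncate them to $[0,1]$, and set the last one to 1. This gives a feasible point of (2). Its coordinates and increments are within $O_G(\omega+\sigma)$ of the $x_i$ and $\Delta_i$. The cost of the schedule is therefore at least
$$\mathcal C_0+\omega E^*+(\lambda-D-O_G(\omega))\sigma-O_G(\omega^2)\ \ge\ \mathcal C_0+\omega E^*-O_G(\omega^2).$$

The cost of an $\varepsilon$-solution can be evaluated to accuracy $\omega^2$ in polynomial time, by the error bound in B.1. Comparing it with $\mathcal C_0+\omega/2$ decides satisfiability. Since $\bar N=2^{O(\sqrt\nu)}$, a running time of $\bar N^{o(\log\bar N)}$ would solve 3-SAT in time $2^{o(\nu)}$. □
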